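\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\sol}{sol}
\DeclareMathOperator{\adj}{adj}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\kSE}{k_{\mathrm{SE}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Gaussian Processes for Systems of Linear Ordinary Differential
Equations without the Smith Normal Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prior for data governed by Ordinary Differential Equations (ODEs) should
produce only solutions, and it should come close to each of them.
Besginow and Lange-Hegermann used the Smith normal form to prove that every
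homogeneous linear ODE system with constant coefficients has a Gaussian
Process (GP) prior of this kind.
We give a half-page proof that needs no algebra and no theory of Gaussian
measures. The GP is a random series over a rescaled dense sequence of
solutions.
The same argument, combined with Cramer's rule, also yields a closed-form
covariance function in polynomial time, without a normal form and without
factoring polynomials.
\end{abstract}

\section{Introduction}

Linear ODEs describe many mechanical, thermal and hydraulic systems, and GPs
allow one to combine such a description with noisy measurements.
In engineering these systems often have free inputs, so that the solution space
is infinite dimensional, as well as modes that no input can influence.

Besginow and Lange-Hegermann \cite[Theorem~1]{BLH22} handled both features.
For any homogeneous linear ODE system with constant coefficients they obtained
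a GP, called a LODE-GP, with realizations dense in the solution set.
Their proof has four ingredients:
the Smith Normal Form (SNF) of the system,
the explicit solution of scalar equations by primary factorization,
a lemma on pushforwards of GPs \cite[Lemma~2.2]{LH21},
and the density of the realizations of the Squared Exponential (SE) GP
\cite[Prop.~1]{LHR22}.
The last ingredient rests in turn on a criterion for differentiable sample
paths, the support theorem for Radon Gaussian measures, and a universality
theorem for kernels.

Our proof uses none of the four.
We multiply a sequence of solutions by independent Gaussian weights and sum.
If the sequence decays quickly, then with positive probability the first terms
approximate a prescribed solution while the remaining terms stay small.
A suitable sequence exists because polynomials are dense in the smooth
functions.

The paper has two contributions:
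\begin{enumerate}
\item A complete proof of the LODE-GP theorem from the Weierstrass
approximation theorem and elementary probability
(Theorem~\ref{thm:main} in Section~\ref{sec:proof}).
\item A short replacement for the algorithm that accompanies the theorem in
\cite{BLH22}. One nonzero minor of maximal size leads to an explicit covariance
function (Theorem~\ref{thm:kernel} in Section~\ref{sec:kernel}).
The proof of Theorem~\ref{thm:main} does not depend on this part.
\end{enumerate}

\section{Related Work}

The closest work is \cite{BLH22}, together with the later account in
\cite[Theorem~1]{BLHT25}, which also decouples the system by the SNF and cites
the density statement for the free components.
Both build on the idea of applying an operator matrix to a latent GP
\cite{JWWS17,LH18}.
The Ehrenpreis--Palamodov theorem gives GP priors for partial differential
equations with constant coefficients \cite{HLHR23}. This includes ODEs, but
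through a much deeper result than the SNF.
Ghost tasking \cite{MAR26} allows variable coefficients by adding auxiliary
outputs, and then imposes the original system by conditioning at finitely many
points.

Our probabilistic tools are classical.
Rescaling a dense sequence to obtain a Gaussian measure of full support is
folklore for separable Banach spaces, cf.\ \cite{Gross67}.
Lemma~\ref{lem:series} is an elementary case of the known description of
supports of Gaussian measures, see \cite{KN72} and \cite[Thm.~3.6.1]{Bog98},
and we prove it directly by the standard splitting into head and tail.
The expansion of the SE kernel in Example~\ref{ex:se} is also well known
\cite{SHS06}.
Our observation is that these tools already prove the whole LODE-GP theorem.

On the algebraic side, the division of variables into inputs and outputs comes
from behavioral systems theory \cite{Wil83,PW98}, and latent force models place
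a GP on such inputs \cite{ALL09}.
Producing solutions with an adjugate matrix is an old device; see \cite{CK26}
for a recent use.
The SNF writes the solution space as a \emph{direct} sum of a parametrizable
and a finite dimensional part \cite{PW98,LH18}.
Section~\ref{sec:kernel} exploits that a GP does not need this sum to be
direct, and that Cramer's rule then suffices.

\section{Background}

\subsection{Smooth functions and operator matrices}

Let $\F=C^\infty(\R,\R)$. The space $\F^n$ carries its usual metrizable
topology, given by the increasing seminorms
\[
  \|f\|_N=\max_{0\le i\le N}\ \max_{|t|\le N}\ |f^{(i)}(t)|,
  \qquad N=1,2,\dots
\]
For an operator matrix $A\in\R[\partial_t]^{m\times n}$ we write
$\sol(A)=\{f\in\F^n\mid Af=0\}$. We use three facts from calculus.
\begin{enumerate}
\item[(a)] If $\sum_j\|f_j\|_N<\infty$ for all $N$, then $\sum_jf_j$ converges
in $\F^n$. This is the Weierstrass M-test with termwise differentiation.
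\item[(b)] If the entries of $A$ have degree at most $\nu$, then
$\|Af\|_N\le c_A\|f\|_{N+\nu}$. So operator matrices act continuously, and
$\sol(A)$ is a closed linear subspace.
\item[(c)] Vectors of polynomials with rational coefficients are dense in
$\F^n$. Indeed, approximate $f^{(N)}$ uniformly on $[-N,N]$ by the Weierstrass
approximation theorem, integrate $N$ times using the initial values of $f$ at
$0$, and round the coefficients.
So $\F^n$ is separable and metrizable, and hence so is each of its subsets.
\end{enumerate}

\subsection{Gaussian Processes}

A random function $g\colon\R\to\R^n$ is a GP if any finitely many of its values
are jointly Gaussian. We write $g\sim\GP(0,k)$ if its mean is zero and
$k(t_1,t_2)=\E\,g(t_1)g(t_2)^T$.
We say that $g$ has \emph{realizations dense in} $S\subseteq\F^n$ if every
realization lies in $S$ and
\begin{equation}\label{eq:dense}
  \PP\bigl(\|g-f\|_N<\varepsilon\bigr)>0
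  \qquad\text{for all } f\in S,\ N\ge1,\ \varepsilon>0.
\end{equation}
The realizations then form a dense subset of $S$, even after any null set is
removed. This holds for locally uniform convergence of all derivatives on the
whole real line, and therefore for every coarser topology.

\section{Constructing a GP from a sequence of solutions}\label{sec:proof}

The main result places no condition on the rank or the controllability of the
system.

\begin{theorem}[{LODE-GPs, \cite[Theorem~1]{BLH22}}]\label{thm:main}
Let $A\in\R[\partial_t]^{m\times n}$. Then some GP has realizations dense in
$\sol(A)$.
\end{theorem}

We deduce it from one lemma, which is proved immediately afterwards.

\begin{lemma}\label{lem:series}
Let $f_1,f_2,\ldots\in\F^n$ satisfy $\sum_j\|f_j\|_N<\infty$ for every $N$, and
let $\xi_1,\xi_2,\ldots$ be independent standard normal variables. Then, after
discarding a null set,
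\[
  g=\sum_j\xi_jf_j\ \sim\ \GP\Bigl(0,\ \sum_jf_j(t_1)f_j(t_2)^T\Bigr)
\]
converges in $\F^n$ and has realizations dense in the closed linear span of
the $f_j$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (c) there is a dense sequence $s_1,s_2,\ldots$ in $\sol(A)$. Put
\[
  f_j=\frac{2^{-j}}{1+\|s_j\|_j}\,s_j .
\]
Then $\|f_j\|_N\le2^{-j}$ for $j\ge N$, so Lemma~\ref{lem:series} applies.
The span of the $f_j$ lies in $\sol(A)$ and contains every $s_j$.
By (b) its closure is $\sol(A)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:series}]
As $\E|\xi_j|\le1$, we have for all $N\ge1$ and $J\ge0$
\begin{equation}\label{eq:tail}
  \E\sum_{j>J}|\xi_j|\,\|f_j\|_N\ \le\ \sum_{j>J}\|f_j\|_N\ <\ \infty .
\end{equation}
So outside one null set, $\sum_j\|\xi_jf_j\|_N$ is finite for all $N$.
By (a) the series then converges, and its sum $g$ lies in the closed span.
For each $t$ we have $\sum_j|f_j(t)|^2<\infty$, so the series for $g(t)$
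converges in mean square too. Mean square limits preserve joint Gaussianity,
means and covariances. Hence $g$ is the stated GP.

It suffices to check \eqref{eq:dense} for $f$ in the span itself, say
$f=\sum_{j\le J}c_jf_j$. Appending zero coefficients, we may assume
$\sum_{j>J}\|f_j\|_N<\varepsilon/2$. Consider the two events
\[
  \sum_{j\le J}|\xi_j-c_j|\,\|f_j\|_N<\frac\varepsilon2
  \qquad\text{and}\qquad
  \sum_{j>J}|\xi_j|\,\|f_j\|_N<\frac\varepsilon2 .
\]
The first has positive probability, since it asks $(\xi_1,\dots,\xi_J)$ to lie
in a nonempty open subset of $\R^J$. The second has positive probability by
\eqref{eq:tail} and Markov's inequality. The events are independent, and
together they imply $\|g-f\|_N<\varepsilon$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.
The equations entered only through the fact that $\sol(A)$ is a closed subspace
of a separable Fr\'echet space of functions with continuous point evaluations.
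The proof therefore applies unchanged on any interval, and to linear partial
differential equations with smooth coefficients on any open set.

\section{Constructing the covariance function by Cramer's rule}
\label{sec:kernel}

For regression one wants a formula for the covariance function.
We obtain one by inserting an explicit sequence into Lemma~\ref{lem:series},
starting with a single unconstrained function.

\begin{example}\label{ex:se}
Let $e_j(t)=\exp(-t^2/2)\,t^j/\sqrt{j!}$ for $j\ge0$.
By the Leibniz rule, multiplication by $\exp(\pm t^2/2)$ is bounded in each
seminorm. Thus $\|e_j\|_N\le c_N\,j^NN^j/\sqrt{j!}$ for $j\ge1$, which is
summable. The span of the $e_j$ is the image of the polynomials under a
homeomorphism of $\F$, so it is dense by (c). The exponential series gives
\begin{equation}\label{eq:se}
  \sum_{j\ge0}e_j(t_1)e_j(t_2)
  =\exp\bigl(-\tfrac12(t_1-t_2)^2\bigr)=:\kSE(t_1,t_2).
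\end{equation}
\end{example}

We need one more textbook fact, existence and uniqueness for scalar linear
ODEs.
\begin{enumerate}
\item[(d)] If $0\ne d\in\R[\partial_t]$ has degree $q$ and $u\in\F$, then
$dh=u$ has exactly one solution $h\in\F$ with prescribed values
$h(0),\dots,h^{(q-1)}(0)$.
\end{enumerate}

Let $r$ be the rank of $A$ over the field $\R(\partial_t)$.
Reorder the equations and unknowns so that the upper left $r\times r$ block $M$
has determinant $d\ne0$. With $\adj(M)$ the adjugate matrix, write
\[
  A=\begin{bmatrix}M&L\\ \ast&\ast\end{bmatrix},
  \qquad
  B=\begin{bmatrix}-\adj(M)\,L\\ d\,I_{n-r}\end{bmatrix}
  \in\R[\partial_t]^{n\times(n-r)} .
\]
For $r=0$ this means $d=1$ and $B=I_n$, and for $r=n$ all terms involving $B$
are absent.
Let $Z$ be the space of those solutions whose last $n-r$ components vanish.

\begin{theorem}\label{thm:kernel}
The space $Z$ is finite dimensional. For any basis $z_1,\dots,z_s$ of $Z$ there
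is a GP $g\sim\GP(0,k)$ with realizations dense in $\sol(A)$ and
\begin{equation}\label{eq:kernel}
  k(t_1,t_2)=B(\partial_{t_1})\,B(\partial_{t_2})^T\,\kSE(t_1,t_2)
  +\sum_{i=1}^sz_i(t_1)z_i(t_2)^T .
\end{equation}
\end{theorem}

\begin{proof}
If $(y,0)\in Z$, then $My=0$ and so $dy=\adj(M)My=0$.
By (d), $Z$ is finite dimensional.

The first $r$ rows of $A$ annihilate $B$, because $M\adj(M)=dI_r$.
They span all rows of $A$ over $\R(\partial_t)$, so $AB=0$.
Given a solution $f=(y,u)$ with $u\in\F^{n-r}$, use (d) to choose
$h\in\F^{n-r}$ with $dh=u$. Then $f-Bh\in Z$. Hence
\begin{equation}\label{eq:sum}
  \sol(A)=B\F^{n-r}+Z .
\end{equation}

Now apply Lemma~\ref{lem:series} to the $z_i$ together with the functions
$be_j$, where $b$ runs through the columns of $B$ and $j\ge0$.
(A finite family is padded with zeros.)
By (b) and Example~\ref{ex:se}, their seminorms are summable and their closed
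span contains each $b\F$. By \eqref{eq:sum} this closed span is $\sol(A)$.
Their covariance function is \eqref{eq:kernel}, since
$\sum_j\|e_j\|_N^2<\infty$ allows us to differentiate \eqref{eq:se} termwise.
\end{proof}

The matrix $B$ and a basis of $Z$ can be computed with polynomially many
arithmetic operations, by Gaussian elimination and interpolation alone
(Appendix~\ref{app:algorithm}).

In general \eqref{eq:kernel} differs from the covariance function in
\cite{BLH22}, and it does not display whether the system is controllable.
However, the last paragraph of the proof works for any decomposition of the
form \eqref{eq:sum}. Given an SNF $UAV=D$, take for $B$ the columns of $V$ that
belong to zero columns of $D$. Take for the $z_i$ the other columns of $V$,
applied to the standard exponential-polynomial solutions of the corresponding
diagonal entries. This recovers the covariance function of \cite{BLH22} along
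with its density property.

\begin{example}
The linearized bipendulum from \cite{BLH22}, with lengths $\ell_1,\ell_2>0$ and
gravitational acceleration $\gamma$, has the operator matrix
\[
  A=\begin{bmatrix}p_1&0&-1/\ell_1\\0&p_2&-1/\ell_2\end{bmatrix},
  \qquad p_i=\partial_t^2+\omega_i^2,\qquad\omega_i=\sqrt{\gamma/\ell_i}.
\]
Here $d=p_1p_2$ and
$B=\begin{bmatrix}p_2/\ell_1&p_1/\ell_2&p_1p_2\end{bmatrix}^T$.
The space $Z$ consists of the free oscillations $(y_1,y_2,0)$ with $p_iy_i=0$.
With sines and cosines as a basis we get
\[
  k(t_1,t_2)=B(\partial_{t_1})B(\partial_{t_2})^T\kSE(t_1,t_2)
  +\operatorname{diag}\bigl(\cos(\omega_1(t_1-t_2)),\,
   \cos(\omega_2(t_1-t_2)),\,0\bigr).
\]
For $\ell_1=1$ and $\ell_2=2$, the first summand is the covariance function
found in \cite{BLH22}.
The SNF changes at $\ell_1=\ell_2$, where the system becomes uncontrollable,
whereas the formula above is valid for all lengths.
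\end{example}

\section{Conclusion}

LODE-GPs exist because the solution space is closed and separable, and one
first moment estimate gives both the smoothness and the density of their
realizations.
The constant coefficients and the single independent variable matter only when
a formula for the covariance function is wanted.
For that purpose an adjugate matrix can take the place of the SNF.

\begin{thebibliography}{99}

\bibitem{ALL09}
M.~\'Alvarez, D.~Luengo, and N.~D. Lawrence.
Latent force models.
In \emph{AISTATS}, 2009.

\bibitem{BLH22}
A.~Besginow and M.~Lange-Hegermann.
Constraining Gaussian processes to systems of linear ordinary differential
equations.
In \emph{NeurIPS}, 2022. arXiv:2208.12515.

\bibitem{BLHT25}
A.~Besginow, M.~Lange-Hegermann, and J.~Tebbe.
Linear ordinary differential equations constrained Gaussian processes for
solving optimal control problems.
arXiv:2504.12775, 2025.

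\bibitem{Bog98}
V.~I. Bogachev.
\emph{Gaussian Measures}.
American Mathematical Society, 1998.

\bibitem{CK26}
T.~Cia\'s and T.~Kalmes.
From zero solutions with partially bounded supports to solvability and Runge
approximation for partial differential equations.
arXiv:2607.19272, 2026.

\bibitem{Gross67}
L.~Gross.
Abstract Wiener spaces.
In \emph{Proc. Fifth Berkeley Symposium on Mathematical Statistics and
Probability}, 1967.

\bibitem{HLHR23}
M.~H\"ark\"onen, M.~Lange-Hegermann, and B.~Rai\c{t}\u{a}.
Gaussian process priors for systems of linear partial differential equations
with constant coefficients.
In \emph{ICML}, 2023. arXiv:2212.14319.

\bibitem{JWWS17}
C.~Jidling, N.~Wahlstr\"om, A.~Wills, and T.~B. Sch\"on.
Linearly constrained Gaussian processes.
In \emph{NeurIPS}, 2017. arXiv:1703.00787.

\bibitem{KN72}
G.~Kallianpur and M.~Nadkarni.
Supports of Gaussian measures.
In \emph{Proc. Sixth Berkeley Symposium on Mathematical Statistics and
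Probability}, 1972.

\bibitem{LH18}
M.~Lange-Hegermann.
Algorithmic linearly constrained Gaussian processes.
In \emph{NeurIPS}, 2018. arXiv:1801.09197.

\bibitem{LH21}
M.~Lange-Hegermann.
Linearly constrained Gaussian processes with boundary conditions.
In \emph{AISTATS}, 2021. arXiv:2002.00818.

\bibitem{LHR22}
M.~Lange-Hegermann and D.~Robertz.
On boundary conditions parametrized by analytic functions.
In \emph{Computer Algebra in Scientific Computing}, 2022. arXiv:2205.03185.

\bibitem{MAR26}
J.~Moser, C.~Albert, and S.~Ranftl.
Ghost tasking for parametrized Gaussian processes solving linear differential
equations.
arXiv:2610.12009, 2026.

\bibitem{PW98}
J.~W. Polderman and J.~C. Willems.
\emph{Introduction to Mathematical Systems Theory: A Behavioral Approach}.
Springer, 1998.

\bibitem{SHS06}
I.~Steinwart, D.~Hush, and C.~Scovel.
An explicit description of the reproducing kernel Hilbert spaces of Gaussian
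RBF kernels.
\emph{IEEE Transactions on Information Theory}, 52, 2006.

\bibitem{Wil83}
J.~C. Willems.
Input-output and state-space representations of finite-dimensional linear
time-invariant systems.
\emph{Linear Algebra and its Applications}, 50, 1983.

\end{thebibliography}

\appendix
\section{Computing the covariance function}\label{app:algorithm}

Let the entries of $A$ have degree at most $\nu$.
Each of the following steps takes a number of exact arithmetic operations and
zero tests that is polynomial in $m$, $n$ and $\nu$.

\begin{enumerate}
\item \emph{Find $M$.}
A minor of $A$ has degree at most $n\nu$, so it is determined by its values at
$0,1,\dots,n\nu$. Hence $r$ is the largest rank among the real matrices
$A(0),\dots,A(n\nu)$. Gaussian elimination on a matrix attaining this rank
selects the rows and columns of $M$.

\item \emph{Find $B$.}
By Cramer's rule, $d$ and the nonzero entries of $B$ are minors of $A$ up to
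sign. Evaluate them at the same points and interpolate.

\item \emph{Find a basis of $Z$.}
Write $d=\sum_{i=0}^qd_i\partial_t^i$ with $d_q\ne0$. If $q=0$, then $Z=0$.
Otherwise let $\psi=(\psi_0,\dots,\psi_{q-1})^T$ be the basis of solutions of
$dh=0$ whose initial values in (d) are the unit vectors.
Comparing initial values shows
\[
  \psi_i'=\psi_{i-1}-\frac{d_i}{d_q}\,\psi_{q-1},\qquad\psi_{-1}:=0 .
\]
So $\psi'=C\psi$ for the companion matrix $C$ of $d/d_q$, and $\psi(t)$ is the
first column of $\exp(tC)$.
Every $(y,0)\in Z$ satisfies $dy=0$, so $y=X\psi$ for a unique
$X\in\R^{r\times q}$.
Write the first $r$ columns of $A$ as $\sum_jA_j\partial_t^j$ with
$A_j\in\R^{m\times r}$. As the $\psi_i$ are linearly independent,
$(X\psi,0)$ is a solution if and only if
\[
  \sum_{j=0}^{\nu}A_jXC^j=0 .
\]
This is a linear system of $mq$ equations in $rq$ unknowns, with $q\le n\nu$.
A basis $X_1,\dots,X_s$ of its solution space gives the basis
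$z_i=(X_i\psi,0)$ of $Z$.
\end{enumerate}

\end{document}
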